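# Certified Graph Sharding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharding unlearns an arbitrary model by splitting the data and retraining only the affected piece. On a graph the pieces must follow the topology, or most edges are lost. The partition is then learned from the data and must be unlearned too, yet an optimal partition can change everywhere when one edge is removed. We prove that every graph that can be sharded well can be sharded well in an exactly unlearnable way. Let $\phi_s$ be the smallest cut rate achievable with shards of $s$ nodes. For any $\gamma\in(0,1]$, we construct a random partition with shards of at most $s^{1+\gamma}$ nodes and expected cut rate $O(\sqrt\psi\,\ln(2+1/\psi))$, where $\psi=(\phi_s+s^{-\gamma/48})/\gamma$. In expectation, removing any edge moves at most $s^\gamma$ nodes and takes $O(s^{1+\gamma})$ operations. The resulting state has exactly the law of a fresh run. This gives $(0,0)$-certified feature, edge and node unlearning for sharded graph neural networks (GNNs) of any architecture. It also shows that the shard size needed for vanishing propagation error is the same with and without the unlearning requirement, up to a factor $s^{o(1)}$.

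## 1 Introduction

Models trained on personal data are subject to removal requests under laws such as the GDPR. Erasing a record from storage leaves its trace in the model, and training again after every request is too slow. Machine unlearning [2] asks for a cheaper update whose result cannot be told apart from retraining.

Graph data makes this harder, because propagation mixes the records of different users. Chien, Pan and Milenkovic [1] certified a Newton update for linear graph models and left general GNNs open. The main alternative is sharding [4, 5], which applies to any architecture. Chien et al. objected that graph sharding relies on community detection, and hence on homophily, so that it cannot be trusted on arbitrary graphs. We ask on which graphs it can be made to work.

The difficulty is that accuracy and removal pull in opposite directions. A partition obtained by hashing node identifiers holds no information about the edges, but it cuts nearly all of them. A partition obtained by community detection keeps the edges, but it depends on the data to be removed. Keeping it forfeits the exact guarantee, and recomputing it may force every shard to be retrained.

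We show that this conflict can be resolved on every graph. Our contributions are the following.

First, we construct a partition that competes with the best partition into shards of $s$ nodes, with a loss of roughly a square root in the cut rate (Theorem 4.1). The loss has no factor of $\log n$ or $\log s$. It needs no assumption on degrees, spectrum or labels.

Second, we show that this partition can be unlearned exactly. For every edge of every graph, the expected number of retrained nodes and the expected number of update operations are $O(s^{1+\gamma})$ (Theorem 4.2).

Third, we deduce that an accurate, exactly unlearnable sharding exists whenever an accurate sharding exists at all (Corollary 5.2). For example, suppose that a graph splits into groups of $n^{0.1}$ nodes with a vanishing fraction of edges between them. Then each edge can be unlearned exactly by retraining on $n^{0.1+o(1)}$ nodes, while the propagation error vanishes.

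The results are asymptotic, and we report no experiments. Complete proofs are in the Appendix.

## 2 Related Works

**Machine unlearning and graph unlearning.** Certified removal was defined in [3] and brought to graphs in [1]. Later work accelerated the propagation step [7] and gave exact updates for closed-form classifiers [8]. Sharding is due to [4], and GraphEraser [5] and GUIDE [6] adapt it to graphs. These two methods compute a partition from the original graph and retrain the shard that a request affects. Data-dependent shards are also the subject of [9], which studies threshold rules on data streams. Unlearning by coupling a stable randomized algorithm goes back to [10, 11]. We know of no earlier graph sharding scheme that unlearns its partition cheaply and has a cut guarantee on general graphs.

**Small sparse cuts and stable partitions.** Building on [12], the papers [13, 14] show that if a set of volume $s$ has conductance $\phi$, then one can find a set of volume $O(s^{1+\gamma})$ and conductance $O(\sqrt{\phi/\gamma})$. Our bound has the same form, up to a logarithm of the cut rate and an additive term. Extracting such sets one after another yields a partition, but each extraction depends on the earlier ones, and no stability follows.

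Partition oracles are the closest stable constructions, since local algorithms have low sensitivity to a random edge deletion [17]. For general bounded-degree graphs with good partitions, the query bounds we know of are at least exponential in $s$ [15]. Polynomial bounds are known for minor-free graphs of bounded degree [16]. Spectral clustering is stable on average under an eigenvalue gap [18]. Our bound of $s^\gamma$ moved nodes holds for every edge of every graph.

**Tools.** Our starting point is the estimate in [1] that an edge removal changes the $K$-step propagation matrix by at most $4K$ in entrywise $\ell_1$ norm. We also use generalized iterative scaling [19], the Donsker–Varadhan test function argument [20], correlated rounding by exponential clocks [21, 22], random thresholds [10, 23] and the rerouting of stored walks [24, 25]. The new step is to balance a measure on confined walks in only $O(\gamma\log s)$ rounds, each of which amplifies a perturbation by a constant factor.

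## 3 Preliminaries

**Notation.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $n$ nodes. Every node also counts as its own neighbor, and $d_v$ is the degree including this self-loop. As in [1], $\mathbf P=\tilde{\mathbf D}^{-1}\tilde{\mathbf A}$, so row $v$ of $\mathbf P$ is uniform on the neighbors of $v$. We write $\mathrm{vol}(U)=\sum_{v\in U}d_v$ and $\nu=\mathrm{vol}(\mathcal V)$.

The lazy matrix $\mathbf Q=(\mathbf I+\mathbf P)/2$ has stationary law $d_v/\nu$. A *walk of length $t$* from $w$ is a trajectory $\omega=(\omega_0,\dots,\omega_{t-1})$ of $\mathbf Q$ with $\omega_0=w$. We let $o_\omega(v)$ be the fraction of its $t$ positions that equal $v$. The norm $\|\cdot\|$ is Euclidean, and $C$ denotes absolute constants. Running times count real arithmetic, sampling and dictionary operations.

**Certified removal.** A dataset $\mathcal D$ consists of a graph, features and training labels. We consider the three requests of [1]:

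- a *node feature* request erases the feature and label of a node;
- an *edge* request deletes an edge;
- a *node* request deletes a node together with its data and edges.

Let $\mathcal D'$ be the resulting dataset. A mechanism $M$ is *$(0,0)$-certified* for a learner $A$ if $M(A(\mathcal D),\mathcal D,\mathcal D')$ has the same law as $A(\mathcal D')$. We require this of the whole stored state. By induction, the guarantee then holds after every request of any sequence fixed in advance.

**Sharding.** A *sharded learner* draws a partition $\mathcal S$ of $\mathcal V$ and runs an arbitrary base learner independently on the dataset induced by each shard. Define

$$
\mathrm{cut}(\mathcal S)=\frac{2\,\#\{\text{edges joining different shards}\}}{\nu},\qquad 
\phi_s=\min\{\mathrm{cut}(\mathcal S):\text{every shard has at most } s\text{ nodes}\}.
$$

Optimal partitions cannot be unlearned cheaply. Take a cycle on $n=ks$ nodes, with $k,s\ge2$. Deleting an edge leaves a path whose unique optimal partition consists of consecutive blocks. Two adjacent edges lead to partitions with no shard in common. So, whatever partition the cycle had, one of these two requests retrains at least $n/2$ nodes in expectation.

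## 4 Certified Graph Sharding

### 4.1 The partition

Fix an integer $s\ge2$ and $\gamma\in(0,1]$ before seeing the data, and set

$$
R=\left\lfloor \frac{\gamma}{24}\log_2 s\right\rfloor,\qquad N_1=2^{3R}s,\qquad N_2=2^{12R}s .
$$

If $R=0$, we use singleton shards, for which both theorems below are trivial. Otherwise we run the following four steps independently for every length $t\in\{1,2,4,\dots,2^R\}$.

**Step 1: scouts.** Every node $w$ launches $N_1$ independent walks of length $t$. Let $B_w$ be the set of nodes that they visit.

**Step 2: probes.** Every node $w$ launches $N_2d_w$ further independent walks of length $t$. For bookkeeping, $N_2$ of them are filed under each neighbor of $w$. A probe from $w$ is *confined* if it stays in $B_w$. For $\mathbf y\in\mathbb Z^{\mathcal V}$, define

$$
q_{\mathbf y}(\omega)=\frac{\mathbb 1[\omega\text{ is confined}]}{N_2}\,e^{\langle o_\omega,\mathbf y\rangle},\qquad
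\rho_{\mathbf y}(v,w)=\frac1{d_v}\sum_{\text{probes }\omega\text{ from }w}q_{\mathbf y}(\omega)\,o_\omega(v).
$$

The *coverage* of $v$ is $c_{\mathbf y}(v)=\sum_w\rho_{\mathbf y}(v,w)$.

**Step 3: balancing.** Start from $\mathbf y_0=\mathbf 0$, and write $q_r,\rho_r,c_r$ for the quantities at $\mathbf y_r$. For $r=0,\dots,R-1$, draw independent thresholds $\theta_r(v)$ uniformly from $[1,2]$ and set $\mathbf y_{r+1}=\mathbf y_r+\xi_r$, where

$$
\xi_r(v)=\begin{cases}+1&\text{if } c_r(v)<e^{-\theta_r(v)},\\ -1&\text{if } c_r(v)>e^{\theta_r(v)},\\ 0&\text{otherwise.}\end{cases}
$$

Let $\rho$ and $c$ be the averages of $\rho_r$ and $c_r$ over these $R$ rounds.

**Step 4: rounding.** Add a symbol $\bot$ with $\rho(v,\bot)=\max\{0,\frac1{16}-c(v)\}$. Draw independent standard exponential clocks $\zeta_w$ for $w\in\mathcal V\cup\{\bot\}$, and set

$$
\lambda_t(v)=\arg\min_w\ \zeta_w/\rho(v,w).
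$$

The *tag* of $v$ is the pair $(t,\lambda_t(v))$ for the largest $t$ with $\lambda_t(v)\ne\bot$. It always exists, because at $t=1$ every coverage equals $1$ and $\lambda_1(v)=v$. The shards are the sets of nodes with a common tag.

### 4.2 Quality of the partition

**Theorem 4.1.** *On every graph, each shard has at most $s^{1+\gamma}$ nodes, and*

$$
\mathbb E\,\mathrm{cut}(\mathcal S)\le C\sqrt\psi\,\ln\!\Big(2+\frac1\psi\Big),\qquad\text{where }\ \psi=\frac{\phi_s+s^{-\gamma/48}}{\gamma}.
$$

We outline the proof. The size bound holds because the shard tagged $(t,w)$ lies inside $B_w$. The cut bound rests on two estimates for each length $t$.

The first is that only an $O(t\phi_s/R)$ fraction of the volume remains uncovered, up to sampling error. Step 3 decreases a convex potential whenever it changes a node. The total decrease is limited because walks reflected inside an optimal partition cover the graph evenly and have relative entropy at most $t\phi_s$. The algorithm never needs to know that partition.

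The second is that adjacent nodes have similar rows of $\rho$, with average squared Hellinger distance $O(\ln s/t)$. An edge is cut at length $t$ only if its endpoints were uncovered at length $2t$. The Cauchy–Schwarz inequality multiplies the two estimates, and both $t$ and $\ln s$ cancel.

### 4.3 Node feature, edge and node unlearning

**Node feature unlearning.** The partition does not depend on features or labels. We retrain the shard containing the node.

**Edge unlearning.** To remove $\{a,b\}$, we proceed as follows for every length.

1. Discard the probes of $a$ filed under $b$, and the probes of $b$ filed under $a$.
2. Reroute every remaining walk that uses the edge. At its first such step, say from $a$ to $b$, move instead to a uniform neighbor of $a$ in the new graph. Redraw the rest of the walk in the new graph.
3. Keep all thresholds and clocks, and update the quantities in Steps 1–4.

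We then retrain, with fresh randomness, each shard whose induced dataset has changed.

**Node unlearning.** We remove the edges of the node one at a time. It becomes a singleton shard, which we discard together with its walks, thresholds and clocks.

**Theorem 4.2.** *For every base learner and every dataset, this mechanism is $(0,0)$-certified for all three request types. A node feature request retrains one shard. For every edge request, in expectation:*

1. *at most $s^\gamma$ nodes change their tag;*
2. *the retrained shards contain at most $3s^{1+\gamma}$ nodes in total;*
3. *the partition and all stored quantities are updated in $O(s^{1+\gamma})$ operations.*

*For the removal of a node $v$, these three bounds are multiplied by $d_v$.*

The main issue is to prevent a cascade in Step 3. A change in one coverage can alter $\mathbf y$, which reweights many probes, which alters further coverages. The random thresholds make the chance of altering $\mathbf y$ proportional to the change in coverage. Moreover, a probe's weight depends on the *average* of $\mathbf y$ along it. As a result, each round amplifies a perturbation by a constant that is independent of $t$, $s$ and the degrees.

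## 5 Learning Aspect of Certified Graph Sharding

**Accuracy of sharded propagation.** Let $\hat{\mathbf P}$ be the propagation matrix of the graph without the cut edges. Define the propagation error

$$
\mathrm{err}(\mathcal S)=\sup_{\mathbf X}\ \frac1\nu\sum_u d_u\,\|\mathbf e_u^T(\mathbf P-\hat{\mathbf P})\mathbf X\|,
$$

where $\mathbf X$ ranges over feature matrices whose rows have norm at most $1$.

**Proposition 5.1.** *Every partition satisfies $\mathrm{cut}(\mathcal S)\le\mathrm{err}(\mathcal S)\le2\,\mathrm{cut}(\mathcal S)$. Consider also a network*

$$
\mathbf h_u^{(k)}=f_k\Big(\mathbf h_u^{(k-1)},\ \sum_v\mathbf P_{uv}\mathbf h_v^{(k-1)}\Big),\qquad k=1,\dots,K,
$$

*whose states lie in the unit ball and whose layers are $\beta$-Lipschitz in each argument, with $\beta\ge1$. Let $\hat{\mathbf h}$ be computed from the same inputs using $\hat{\mathbf P}$. Then*

$$
\frac1\nu\sum_ud_u\|\mathbf h_u^{(K)}-\hat{\mathbf h}_u^{(K)}\|\le2(2\beta)^K\,\mathrm{cut}(\mathcal S).
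$$

*For the embedding $\mathbf P^K\mathbf X$ of [1], the bound is $2K\,\mathrm{cut}(\mathcal S)$.*

**Corollary 5.2.** *Let $\mathcal G_i$ be graphs and let $s_i\to\infty$. The following are equivalent.*

1. *The graphs $\mathcal G_i$ have partitions with shards of at most $s_i^{1+o(1)}$ nodes and $\mathrm{err}\to0$.*
2. *There are sharded learners with shards of at most $s_i^{1+o(1)}$ nodes and $\mathbb E\,\mathrm{err}\to0$ on $\mathcal G_i$, which are $(0,0)$-certified on all graphs and serve every edge request with at most $s_i^{1+o(1)}$ expected operations and retrained nodes.*

**Homophily.** The condition in Corollary 5.2 does not involve labels. A grid with checkerboard labels is completely heterophilic and has $\phi_s=O(s^{-1/2})$. A bounded-degree expander has $\phi_s=\Omega(1)$ for all $s\le n/2$, however homophilic its labels are. So homophily is neither necessary nor sufficient for sharding to preserve propagation.

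**Shards of equal size.** To obtain $k$ balanced shards, assign every possible tag to one of $k$ buckets independently and uniformly, and train one model per bucket. The cut cannot increase and removal remains exact. An edge request retrains at most $1+2s^\gamma$ buckets in expectation. If $n/k\gg s^{1+\gamma}\ln n$, Bernstein's inequality shows that all buckets have $(1+o(1))n/k$ nodes with high probability.

## 6 Conclusion

A graph partition can follow the topology and still be unlearned exactly, at close to the cost of retraining one shard. For vanishing propagation error, the only obstruction to certified sharding is the absence of a good partition.

## Appendix

### A.1 Limitations and future research directions

**Resources.** Preprocessing and storage cost $O(\nu s^{1+\gamma})$. The exponents are not optimized, and the bounds are informative only for very large $s$. They give no saving when the number of shards is constant.

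**Scope.** Requests must not depend on the learner's randomness. We bound the loss of graph structure, averaged with degree weights. We do not analyze the statistical cost of dividing the labels among shards, which also arises without a graph.

**Optimality.** Corollary 5.2 determines the shard size up to $s^{o(1)}$. We do not know whether the square root or the logarithm in Theorem 4.1 is necessary.

### A.2 Intuition behind the partition

This subsection is not used in the proofs. The estimate of [1] suggests rounding the rows of $\mathbf Q^t$ directly with shared clocks, since an edge removal would then move only $O(t)$ nodes. For adjacent rows to be close, one needs $t\gg\ln s$. For a walk to stay within its community, one needs $t\ll1/\phi_s$. This simple scheme therefore requires $\phi_s\ln s\ll1$.

At length $t\approx\gamma\ln s/\phi_s$, a fraction $s^{-O(\gamma)}$ of the walks still stay within their community, and the scouts recognize them. However, the confined walks concentrate in the most isolated regions and may leave the rest uncovered. Step 3 corrects this imbalance. Since the imbalance is only $s^{O(\gamma)}$, it needs only $O(\gamma\ln s)$ rounds.

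### A.3 Algorithmic details

For each length, we store the walks, thresholds, clocks and weights $q_r$, together with:

- for each edge, the walks that use it;
- for each pair $(w,v)$, the number of scouts and the list of probes from $w$ that visit $v$, omitting empty entries;
- for each node $v$, the confined probes that visit it, the values $\mathbf y_r(v)$, and the sums $d_vc_r(v)$;
- for each node $v$, the nonzero sums $d_v\rho(v,w)$ for $w\in\mathcal V$, ordered by $\zeta_w/(d_v\rho(v,w))$.

These sums do not involve division by $d_v$, so a change of degree requires no reordering. Updates are processed round by round. A node is examined again only if its degree or one of its sums has changed. Updating one walk and its contributions in all rounds takes $O(tR)$ operations. The state is the content of these dictionaries, with no record of past updates.

### A.4 Proof of Theorem 4.1

For an array $\sigma$ indexed by $\mathcal V\times\mathcal V$, let $\|\sigma\|_d=\sum_{v,w}d_v|\sigma(v,w)|$. If $\sigma\ge0$, let

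$$
H(\sigma)=\sum_{\{u,v\}\in\mathcal E}\ \sum_{w\in\mathcal V}\Big(\sqrt{\sigma(u,w)}-\sqrt{\sigma(v,w)}\Big)^2 .
$$

The column $\bot$ is excluded from both. For a fixed length $t$, define

$$
U_t=\{v:c(v)<\tfrac1{16}\},\qquad 
\Phi(\mathbf y)=\sum_\omega q_{\mathbf y}(\omega)-\sum_vd_v\mathbf y(v),\qquad 
\Gamma=\Phi(\mathbf y_0)-\Phi(\mathbf y_R).
$$

Only nodes of $U_t$ can receive $\bot$. We need four lemmas.

**Lemma 1.** *Apply Step 4 with the same clocks to two nonnegative rows $\mathbf a,\mathbf a'\in\mathbb R^{\mathcal V}$. The outcomes differ with probability at most $\min\{32\|\mathbf a-\mathbf a'\|_1,\ 16\|\sqrt{\mathbf a}-\sqrt{\mathbf a'}\|\}$.*

**Lemma 2.** *Always, $\mathrm{vol}(U_t)\le8\Gamma/R$ and $\|\rho\|_d\le16\nu$.*

**Lemma 3.** *$\mathbb E\,\Gamma\le4\nu t\,(\phi_s+R2^{-R})$.*

**Lemma 4.** *$\mathbb E\,H(\rho)\le C\nu\ln s/t$.*

*Proof of the theorem.* If $\lambda_t(v)=w\neq\bot$, then $\rho(v,w)>0$, so $v\in B_w$. Every shard therefore has at most $N_12^R=2^{4R}s\le s^{1+\gamma}$ nodes.

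Since $R\ge1$, we have $\ln s/R\le C/\gamma$ and $R2^{-R}\le Cs^{-\gamma/48}$. Lemmas 2 and 3 give

$$
\frac{\mathbb E\,\mathrm{vol}(U_t)}\nu\le\frac{32t(\phi_s+R2^{-R})}{R}\le\frac{C\psi t}{\ln s}.\tag{1}
$$

Set $U_{2^{R+1}}=\mathcal V$. Then (1) holds for this length too, because its middle term exceeds $1$.

Charge a cut edge $\{u,v\}$ to the largest $t$ for which $\lambda_t(u)$ and $\lambda_t(v)$ are not both $\bot$. Then $u,v\in U_{2t}$ and $\lambda_t(u)\ne\lambda_t(v)$. The expected number of edges charged to $t$ is thus at most $\mathbb E\,\mathrm{vol}(U_{2t})$.

The clocks at length $t$ are independent of $\rho$ and $U_{2t}$. By Lemma 1 and the Cauchy–Schwarz inequality, the same expectation is also at most

$$
16\,\mathbb E\sum_{\{u,v\}\in\mathcal E,\ u,v\in U_{2t}}\big\|\sqrt{\rho(u,\cdot)}-\sqrt{\rho(v,\cdot)}\big\|
\le16\sqrt{\mathbb E\,\mathrm{vol}(U_{2t})\cdot\mathbb E\,H(\rho)} .
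$$

Put $z=t/\ln s$. By (1), Lemma 4 and $\mathrm{vol}(U_{2t})\le\nu$, these bounds give

$$
C\nu\min\{\psi z,\ \sqrt\psi,\ z^{-1/2}\}.
$$

We may assume $\psi\le1$, since the cut never exceeds $1$. Consecutive values of $z$ differ by a factor of $2$. The terms with $z\le\psi^{-1/2}$ and those with $z\ge1/\psi$ form geometric series, each summing to at most $C\nu\sqrt\psi$. There are $O(\ln(2+1/\psi))$ other terms, each at most $C\nu\sqrt\psi$. ∎

### A.5 Proof of Theorem 4.2

Consider the removal of $\{a,b\}$, and use primes for the updated quantities. The norm $\|\cdot\|_d$ uses the old degrees. Fix a length $t$. Call a probe from $w$ *disturbed* if it is discarded, is rerouted, or visits a node of $B_w\triangle B'_w$. Let $\mathcal B$ be the set of disturbed probes.

**Lemma 5.** *$\mathbb E|\mathcal B|\le5t^2N_2$, and at most $tN_1$ scouts are rerouted in expectation.*

**Lemma 6.** *For $0\le r<R$,*

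$$
\mathbb E\|\rho_r-\rho'_r\|_d\le2^{8R},\qquad 
\mathbb E\sum_vd_vc_r(v)\,|\xi_r(v)-\xi'_r(v)|\le4\cdot2^{8R}.
$$

*Proof of the theorem.* **Exactness.** Generate an old walk and its updated version together. They coincide until the edge is used. At any node other than $a$ and $b$, the rows of $\mathbf Q$ and $\mathbf Q'$ agree. At $a$, the updated walk moves to a remaining neighbor $v$, possibly $a$ itself, with probability

$$
\mathbf Q_{av}+\frac1{2d_a}\cdot\frac1{d_a-1}=\mathbf Q'_{av}.
$$

The same holds at $b$, and after rerouting the walk follows $\mathbf Q'$ by construction. So the updated walks are independent walks of the new graph, and every node has the correct number of them. The thresholds and clocks remain independent of the walks. The partition and the stored quantities are functions of these variables and the new graph, so they have the law of a fresh run.

Condition on the old and new walks, the thresholds and the clocks. Every retained model was trained independently on a dataset that has not changed, and every other model is trained afresh. Hence the models also have the correct joint law. The same argument covers a feature request.

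**Retraining.** The clocks are independent of $\rho$ and $\rho'$. By Lemmas 1 and 6, at most $32\cdot2^{8R}$ nodes change $\lambda_t$ in expectation. Summing over the lengths, the expected number of changed tags is at most

$$
32(R+1)2^{8R}\le2^{14R}\le s^\gamma .
$$

A shard is retrained only if it gains a node, loses a node, or contains the removed edge. The expected number of nodes in such shards is at most $(1+2\cdot2^{14R})\,2^{4R}s\le3s^{1+\gamma}$.

**Operations.** An undisturbed probe needs an update only if it is confined and visits a node with $\xi_r(v)\ne\xi'_r(v)$ for some $r$. Every confined probe through $v$ contributes at least $e^{-R}/(tN_2)$ to $d_vc_r(v)$. By Lemma 6, the expected number of these probes is at most $tN_2e^R\cdot4R\,2^{8R}$.

Add the walks counted in Lemma 5, multiply by the cost $O(tR)$ per walk, and sum over the lengths. The total is

$$
O(R^3e^R2^{22R}s)=O(2^{24R}s)=O(s^{1+\gamma}).
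$$

**Node requests.** After each of the $d_v-1$ edge removals, the state has the law of a fresh run, so the expected costs add. Once $v$ is isolated, its walks stay at $v$ and no other walk reaches it. Discarding it affects no other shard. ∎

### A.6 Proof of Proposition 5.1 and Corollary 5.2

*Proof of the proposition.* Let $\eta(u)$ be the fraction of the $d_u$ neighbors of $u$ that lie outside its shard. Then $\sum_ud_u\eta(u)=\nu\,\mathrm{cut}(\mathcal S)$, and row $u$ of $\mathbf P-\hat{\mathbf P}$ has $\ell_1$ norm $2\eta(u)$. This proves $\mathrm{err}\le2\,\mathrm{cut}$.

For the lower bound, give each shard an independent uniform sign and use it as the feature of all its nodes. The error at $u$ is twice the fraction of its neighbors with the opposite sign, so it has mean $\eta(u)$. Some choice of signs therefore has average error at least $\mathrm{cut}(\mathcal S)$.

For the network, let $\delta_k(u)=\|\mathbf h^{(k)}_u-\hat{\mathbf h}^{(k)}_u\|$. Then

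$$
\delta_k(u)\le\beta\Big(\delta_{k-1}(u)+\sum_v\mathbf P_{uv}\delta_{k-1}(v)+2\eta(u)\Big).
$$

Averaging with the stationary weights $d_u/\nu$ gives $\bar\delta_k\le2\beta(\bar\delta_{k-1}+\mathrm{cut})$, with $\bar\delta_0=0$. For $\mathbf P^K\mathbf X$, the recursion is $\bar\delta_k\le\bar\delta_{k-1}+2\,\mathrm{cut}$. Both bounds follow. ∎

*Proof of the corollary.* Statement 2 implies statement 1 by choosing one realization of the partition. Conversely, let $\bar s_i\ge s_i$ be an integer of size $s_i^{1+o(1)}$ bounding the shard sizes, and let $\epsilon_i\to0$ bound the errors. By the proposition, $\phi_{\bar s_i}\le\epsilon_i$. Apply Theorems 4.1 and 4.2 with $s=\bar s_i$ and

$$
\gamma=\min\{1,\ \sqrt{\epsilon_i}+(\ln\bar s_i)^{-1/2}\}.
$$

Then $\gamma\to0$, and eventually $\psi\le\sqrt{\epsilon_i}+\sqrt{\ln\bar s_i}\,e^{-\sqrt{\ln\bar s_i}/48}$, which tends to $0$. ∎

### A.7 Proof of Lemma 1

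Let $\tilde{\mathbf a},\tilde{\mathbf a}'$ include the coordinate $\bot$, and let $\mathbf l$ and $\mathbf u$ be their coordinatewise minimum and maximum. Index $w$ wins for both rows if $\zeta_w/l_w<\zeta_j/u_j$ for all $j\ne w$. This event has probability at least $l_w/\|\mathbf u\|_1$, and these events are disjoint. So the outcomes differ with probability at most

$$
\frac{\|\tilde{\mathbf a}-\tilde{\mathbf a}'\|_1}{\|\mathbf u\|_1}\le\frac{2\|\mathbf a-\mathbf a'\|_1}{m},\qquad m=\max\{\tfrac1{16},\|\mathbf a\|_1,\|\mathbf a'\|_1\}.
$$

The first bound follows from $m\ge1/16$. For the second, use also $\|\mathbf a-\mathbf a'\|_1\le2\sqrt m\,\|\sqrt{\mathbf a}-\sqrt{\mathbf a'}\|$, which is the Cauchy–Schwarz inequality. ∎

### A.8 Proof of Lemma 2

Since $o_\omega$ is a probability vector, $e^{\langle o_\omega,\xi_r\rangle}\le\sum_vo_\omega(v)e^{\xi_r(v)}$. Therefore

$$
\Phi(\mathbf y_{r+1})-\Phi(\mathbf y_r)\le\sum_vd_v\big[c_r(v)(e^{\xi_r(v)}-1)-\xi_r(v)\big].
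$$

If $\xi_r(v)=1$, then $c_r(v)<1/e$ and the bracket is below $-1/e$. If $\xi_r(v)=-1$, then $c_r(v)>e$ and the bracket is below $-(1-2/e)c_r(v)$. Summing over the rounds,

$$
\sum_{r<R}\ \sum_{v:\,\xi_r(v)\ne0}d_v\max\{1,c_r(v)\}\le4\Gamma.\tag{2}
$$

A node of $U_t$ has $c_r(v)<1/8<e^{-2}$ in at least half of the rounds, and $\xi_r(v)=1$ in each of them. So (2) gives $\mathrm{vol}(U_t)\le8\Gamma/R$.

Likewise, $c_r(v)>e^2$ forces $\xi_r(v)=-1$, so $\|\rho\|_d\le e^2\nu+4\Gamma/R$. There are $N_2\nu$ probes, so $\Phi(\mathbf 0)\le\nu$. Also $\Phi(\mathbf y_R)\ge-R\nu$. Hence $\Gamma\le2R\nu$, and $\|\rho\|_d\le(e^2+8)\nu\le16\nu$. ∎

### A.9 Proof of Lemma 3

**The reflected walk.** Fix a partition attaining $\phi_s$, and let $\eta(v)$ be the fraction of neighbors of $v$ outside its part. Let $\mathbf Q^*$ follow $\mathbf Q$, except that it stays put whenever it would leave the part. This chain is reversible with stationary law $d_v/\nu$. Write $\mathbb P^*$ and $\mathbb E^*$ for its stationary trajectories of length $t$.

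Let $L(\omega)$ be the likelihood ratio of $\mathbf Q^*$ to $\mathbf Q$ along $\omega$. It vanishes if $\omega$ leaves its part. Otherwise, since $\mathbf Q^*_{vv}=\mathbf Q_{vv}+\eta(v)/2$ and $\mathbf Q_{vv}\ge1/2$, we have $0\le\ln L(\omega)\le\sum_j\eta(\omega_j)$. Hence

$$
\mathbb E^*\ln L\le t\phi_s,\qquad\mathbb P^*(L>e^R)\le t\phi_s/R.\tag{3}
$$

**A lower bound on the potential.** For each probe and each node, put

$$
\ell(\omega)=L(\omega)\,\mathbb 1[L(\omega)\le e^R,\ \omega\text{ is confined}],\qquad
\alpha_v=\frac1{N_2}\sum_\omega \ell(\omega)o_\omega(v).
$$

The inequality $e^x\ge \ell(1+x-\ln \ell)$, with $0\ln0=0$, gives for every $\mathbf y$

$$
\Phi(\mathbf y)\ge\sum_v\alpha_v+\sum_v\mathbf y(v)(\alpha_v-d_v)-\frac1{N_2}\sum_\omega \ell(\omega)\ln \ell(\omega).
$$

Since $\Phi(\mathbf 0)\le\nu$ and $\|\mathbf y_R\|_\infty\le R$,

$$
\Gamma\le(R+1)\sum_v|d_v-\alpha_v|+\frac1{N_2}\sum_\omega \ell(\omega)\ln \ell(\omega).\tag{4}
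$$

By a change of measure and (3), the last term has expectation at most $\nu t\phi_s$.

**Bias of $\alpha$.** Condition on the scouts, and let $\bar\alpha_v$ be the conditional mean of $\alpha_v$. Then

$$
\bar\alpha_v=\nu\,\mathbb E^*\big[o_\omega(v)\,\mathbb 1[L\le e^R,\ \omega\text{ is confined}]\big]\le d_v .
$$

Consequently,

$$
\frac1\nu\sum_v|d_v-\bar\alpha_v|=\mathbb P^*(L>e^R)+\mathbb P^*(L\le e^R,\ \omega\text{ is not confined}).
$$

Fix a starting node $w$ with part $S$, and let $p_v$ be the probability that an ordinary walk from $w$ visits $v$. Given this start, the last probability is at most $e^R\sum_{v\in S\setminus B_w}p_v$. Its expectation over the scouts is at most

$$
e^R\sum_{v\in S}p_v(1-p_v)^{N_1}\le\frac{e^Rs}{N_1}\le2^{-R}.
$$

**Fluctuation of $\alpha$.** Given the scouts, $\alpha_v$ is a sum of independent variables in $[0,e^R/N_2]$. Its variance is at most $e^Rd_v/N_2$, so $\mathbb E|\alpha_v-\bar\alpha_v|\le2^{-R}d_v$.

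Altogether, $\mathbb E\sum_v|d_v-\alpha_v|\le\nu(t\phi_s/R+2\cdot2^{-R})$. Substituting into (4) and using $R+1\le2R$ gives $\mathbb E\,\Gamma\le\nu(3t\phi_s+4R2^{-R})$. ∎

### A.10 Proof of Lemma 4

Condition on the scouts. For a fixed integer vector $\mathbf y$ with $\|\mathbf y\|_\infty\le R$, let $\bar\rho_{\mathbf y}$ be the mean of $\rho_{\mathbf y}$ over the probes. We first bound $H(\bar\rho_{\mathbf y})$, and then control the sampling error uniformly in $\mathbf y$.

**The mean array.** Fix $w$ and write $B=B_w$. For a walk from $w$, let

$$
Z_w=\mathbb E\big[\mathbb 1[\omega\text{ is confined}]\,e^{\langle o_\omega,\mathbf y\rangle}\big].
$$

This is positive, because the walk may stay at $w$. Let $\tilde{\mathbb E}$ denote expectation under the law tilted by the integrand and normalized by $Z_w$. Define $g\ge0$ by $d_vg(v)^2=\tilde{\mathbb E}\,o_\omega(v)$. Then $g\le1$, $g$ vanishes outside $B$, and

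$$
\bar\rho_{\mathbf y}(v,w)=d_wZ_w\,g(v)^2 .
$$

Put $\kappa=1/(t|B|^2)$ and $f=g+\kappa\mathbf 1_B$. On confined walks define

$$
J(\omega)=\prod_{j=1}^{t-1}\frac{f(\omega_j)}{(\mathbf Qf)(\omega_{j-1})},
$$

and set $J=0$ on the others. The matrix with entries $\mathbf Q_{uv}f(v)/(\mathbf Qf)(u)$ is stochastic on $B$, so $\mathbb EJ=1$. Hence $\tilde{\mathbb E}J\le e^R/Z_w$, and Jensen's inequality gives $\tilde{\mathbb E}\ln J\le R+\ln(1/Z_w)$.

On $B$ we have $f\le2$ and $\mathbf Qf\ge\kappa/2$. So every confined walk satisfies

$$
\sum_{j=0}^{t-1}\ln\frac{f(\omega_j)}{(\mathbf Qf)(\omega_j)}=\ln J+\ln\frac{f(\omega_0)}{(\mathbf Qf)(\omega_{t-1})}\le\ln J+\ln\frac4\kappa .
$$

We bound the tilted expectation of the left side from below, using $\ln(1/x)\ge1-x$ and $g^2/f\le g$:

$$
\begin{aligned}
t\sum_{v\in B}d_vg(v)^2\ln\frac{f(v)}{(\mathbf Qf)(v)}
&\ge\frac t2\sum_{v\in B}d_vg(v)^2\Big(1-\frac{(\mathbf Pf)(v)}{f(v)}\Big)\\
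&\ge\frac t2\sum_{v}d_vg(v)\big(g(v)-(\mathbf Pf)(v)\big)\\
&\ge\frac t2\Big(\sum_{\{u,v\}\in\mathcal E}(g(u)-g(v))^2-\kappa|B|^2\Big).
\end{aligned}
$$

The last line uses $d_v(\mathbf P\mathbf 1_B)(v)\le|B|$ and $\sum_vg(v)\le|B|$.

Since $t\le2^R$ and $|B|\le2^{4R}s$, both $R$ and $\ln(4/\kappa)$ are at most $C\ln s$. Thus

$$
\sum_{\{u,v\}\in\mathcal E}(g(u)-g(v))^2\le\frac2t\big(C\ln s+\ln(1/Z_w)\big).
$$

Multiply by $d_wZ_w$ and sum over $w$. We have $Z_w\ln(1/Z_w)\le1$ and $\sum_wd_wZ_w=\|\bar\rho_{\mathbf y}\|_d$, so

$$
H(\bar\rho_{\mathbf y})\le\frac Ct\big(\nu+\|\bar\rho_{\mathbf y}\|_d\ln s\big).\tag{5}
$$

**Sampling error.** Let $\Delta=\max_{\mathbf y}\|\rho_{\mathbf y}-\bar\rho_{\mathbf y}\|_d$, over integer vectors with $\|\mathbf y\|_\infty\le R$. Column $w$ contributes at most $d_w$ times the largest deviation between the empirical and true means of the functions

$$
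\omega\mapsto\mathbb 1[\omega\text{ is confined}]\,e^{\langle o_\omega,\mathbf y\rangle}\langle o_\omega,\boldsymbol\sigma\rangle,\qquad\boldsymbol\sigma\in\{-1,1\}^{\mathcal V}.
$$

These functions are bounded by $e^R$. They depend on $\mathbf y$ and $\boldsymbol\sigma$ only through their restrictions to $B_w$, so there are at most $(4R+2)^{|B_w|}$ of them. There are at least $N_2$ independent probes from $w$. Hoeffding's maximal inequality and $2\ln(4R+2)\le4^R$ give

$$
\mathbb E\Delta\le\nu e^R\sqrt{\frac{2\cdot2^{4R}s\,\ln(4R+2)}{N_2}}\le\nu e^R2^{-3R}\le\frac\nu t .
$$

**Combining the bounds.** Since $(\sqrt x-\sqrt{x'})^2\le|x-x'|$, we have $H(\rho_{\mathbf y})\le2H(\bar\rho_{\mathbf y})+4\Delta$. This and (5) hold for all admissible $\mathbf y$ at once, so they apply to the random iterates $\mathbf y_r$. The function $H$ is convex, and therefore

$$
H(\rho)\le\frac1R\sum_{r<R}H(\rho_r)\le\frac Ct\big(\nu+(\|\rho\|_d+\Delta)\ln s\big)+4\Delta .
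$$

Use $\|\rho\|_d\le16\nu$ from Lemma 2 and take expectations. ∎

### A.11 Proof of Lemma 5

Let $p_w$ be the probability that a walk from $w$ uses the removed edge. Each step of a stationary walk uses that edge with probability $1/\nu$, so $\sum_wd_wp_w\le t$. In expectation, at most $tN_1$ scouts and $tN_2$ probes are therefore rerouted. Exactly $2N_2$ probes are discarded.

Fix $w$ and $v$. For one walk from $w$, let $\pi_v$ be the probability that it is not rerouted and visits $v$. Let $\mu_v$ be the probability that it is rerouted and that its old or new path visits $v$. Then $\sum_v\mu_v\le2tp_w$.

If $v\in B_w\triangle B'_w$, then some scout is of the second kind and no scout is of the first kind. This has probability at most $N_1\mu_v(1-\pi_v)^{N_1-1}$. Probes are independent of scouts. So the probability that a given probe from $w$ is not rerouted and visits $B_w\triangle B'_w$ is at most

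$$
\sum_v\mu_v\,N_1\pi_v(1-\pi_v)^{N_1-1}\le\sum_v\mu_v\le2tp_w .
$$

Summing over all probes gives $\mathbb E|\mathcal B|\le(2+t+2t^2)N_2\le5t^2N_2$. ∎

### A.12 Proof of Lemma 6

An undisturbed probe has the same path and the same confinement status in both runs. Define

$$
D_r=\sum_{\omega\notin\mathcal B}|q_r(\omega)-q'_r(\omega)|,\qquad
F=e^R\Big(\frac{2|\mathcal B|}{N_2}+c'_0(a)+c'_0(b)\Big).
$$

Then $D_0=0$. Stationarity in the new graph gives $\mathbb E\,c'_0(v)\le1$, so $\mathbb EF\le12t^2e^R$ by Lemma 5.

Every probe has weight at most $e^R/N_2$. Hence

$$
\sum_{v,w}|d_v\rho_r(v,w)-d'_v\rho'_r(v,w)|\le D_r+\frac{2e^R|\mathcal B|}{N_2}.
$$

Replacing $d'_v$ by $d_v$ adds at most $c'_r(a)+c'_r(b)$, and $c'_r\le e^Rc'_0$. Thus

$$
\|\rho_r-\rho'_r\|_d\le D_r+F.\tag{6}
$$

Next, condition on all walks and on the thresholds before round $r$. This fixes $x=c_r(v)$ and $x'=c'_r(v)$. We claim that

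$$
x\,\mathbb E|\xi_r(v)-\xi'_r(v)|\le4|x-x'|.\tag{7}
$$

This is clear if $x=0$. If $x'<x/2$, it follows from $x\le2|x-x'|$ and $|\xi_r(v)-\xi'_r(v)|\le2$. In the remaining case, $\xi_r(v)$ is a function of $\ln x$ with unit jumps at $\pm\theta_r(v)$. These two points are uniform on disjoint unit intervals, so

$$
\mathbb E|\xi_r(v)-\xi'_r(v)|\le|\ln x-\ln x'|\le\frac{2|x-x'|}{x}.
$$

This proves (7).

For an undisturbed probe, $q_{r+1}=q_re^{\langle o_\omega,\xi_r\rangle}$, and similarly in the updated run. Both exponents lie in $[-1,1]$. Therefore

$$
|q_{r+1}-q'_{r+1}|\le e\,|q_r-q'_r|+e\,q_r\langle o_\omega,|\xi_r-\xi'_r|\rangle .
$$

Summing over these probes,

$$
D_{r+1}\le eD_r+e\sum_vd_vc_r(v)\,|\xi_r(v)-\xi'_r(v)| .
$$

By (6) and (7), $\mathbb E(D_{r+1}+F)\le5e\,\mathbb E(D_r+F)$. For $r\le R-1$ and $t\le2^R$, it follows that

$$
\mathbb E(D_r+F)\le(5e)^{R-1}\cdot12\cdot4^Re^R\le(20e^2)^R\le2^{8R}.
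$$

The first assertion now follows from (6), and the second from (7). ∎
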